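# VOTER: Transfer from Black-Box Teachers without Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on one reward often speeds up learning on a very different reward. Existing guarantees for such transfer assume similar or suitably diverse tasks, or a function class that captures the environment. We prove that none of these is needed in a low-rank Markov decision process with linear rewards. Our learner never observes the state. It sees only its own rewards and the actions that earlier teacher policies suggest. In any sequence of teachers, all but $\tilde O(d^4AH^4/\varepsilon^2)$ can be matched to within $\varepsilon$, on every task, from their predecessors and polynomially many episodes. Here $d$ is the rank, $A$ the number of actions and $H$ the horizon. Consequently, polynomially many teachers from an arbitrary task distribution suffice for a fresh task, even when it is nearly orthogonal to all of theirs. We also show that $\Omega(d^2H)$ teachers can be necessary, that bounded coverability cannot replace low rank, and that polynomial running time is impossible if one-way functions exist.

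## 1 Introduction

Reinforcement learning (RL) is often applied many times in one environment with different reward functions. Each run leaves behind a trained policy. One would like these policies to make later tasks cheaper, without having to know how they were trained or what their networks compute.

The REPAINT algorithm of Tao et al. (2021) reuses such a teacher in two ways. *Representation transfer* uses the teacher's action choices at the student's states. *Instance transfer* uses the teacher's trajectories, selected by their advantage under the target reward. In experiments with rewards that are linear in common features, REPAINT helps even when the source and target weights have zero or negative cosine similarity. Tao et al. attribute this to *relatedness*, which they distinguish from similarity. Their convergence theorems omit the selection step and do not show that a teacher helps. This leaves the central question open: can teacher policies be guaranteed to help when nothing is assumed about how the tasks compare?

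A single teacher can be useless, so we ask how many are needed. We answer this for tasks that share low-rank dynamics, using an algorithm called VOting and TEacher Reweighting (VOTER). Our contributions are the following.

(1) We prove that in any sequence of teachers, all but polynomially many can be matched from their predecessors with polynomially many episodes. The learner needs no states, features, function class or source rewards, and the teachers need not be optimal.

(2) We define relatedness by one representation condition and one instance condition, and prove that they can fail only polynomially often.

(3) We give a policy search method that competes with every related policy, without requiring its policy class to be closed under policy improvement.

(4) We prove lower bounds on the number of teachers, on the structure required of the dynamics, and on computation.

## 2 Related Work: Guarantees for Transfer in RL

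Here we review transfer guarantees. The sources of our techniques are discussed in Section 4.

*Policy reuse* builds a new policy from old ones. The successor-feature bound of Barreto et al. (2017) grows with the distance from the target weights to the nearest source weights. C.-A. Cheng et al. (2020) and Hussing et al. (2024) allow arbitrary black-box teachers. They need value regression over states, and their benchmarks are built from the best teacher at each state, which can be far from optimal. Hamidieh et al. (2026) combine the log-probabilities of regularized policies, with a guarantee when the target reward is close to the span of their log-ratios.

*Representation transfer* in low-rank MDPs is analyzed by Y. Cheng et al. (2022) and Agarwal et al. (2023). They allow the dynamics to vary across tasks, which we do not. They require a class containing the true features, interaction with the source environments, and reachability and span conditions.

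*Instance transfer* can supply exploration. Xu et al. (2024) prove this for sufficiently diverse tasks, given a value function class. Without teachers, low rank is not enough: $(H/d)^{\Omega(d)}$ episodes can be necessary even with a policy class of that size containing an optimal policy (Dann et al., 2021).

In *lifelong supervised learning*, Balcan et al. (2015) and Pentina and Urner (2016) count the tasks that must be learned from scratch. The latter combine earlier classifiers by weighted majority votes, with bounds in terms of an effective dimension of the task sequence. We bound an analogous quantity for every sequence.

To our knowledge, no earlier result obtains near-optimal target performance from teachers' actions alone without a condition relating the tasks.

## 3 Background: Low-Rank MDPs and Black-Box Teachers

An episodic Markov decision process (MDP) has finite state sets $S_1,\dots,S_H$, an ordered set $\mathcal A$ of $A$ actions, an initial distribution $\mu_1$, and kernels $p_h(s'|s,a)$. We discard unreachable states. None of our upper bounds depends on the number of states.

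A *task* $r$ has mean rewards $r_h(s,a)$. Realized rewards are nonnegative and sum to at most $1$ in every episode. Given $(s_h,a_h)$, the reward and next state are independent of everything earlier. For a possibly stochastic Markov policy $\pi$, let $\mu_h^\pi$ be its state distribution at step $h$. On a given task, $Q_h^\pi$, $V_h^\pi$ and $J(\pi)$ are its value functions and expected return, all with values in $[0,1]$.

**Assumption 1 (rank $d$).** For each $h$, some linear space $\mathcal Q_h$ of functions on $S_h\times\mathcal A$, of dimension at most $d$, contains $r_h$ for every task and, if $h<H$, contains $p_h(s'|\cdot,\cdot)$ for every $s'$.

This is the usual low-rank MDP (Agarwal et al., 2020), with rewards linear in common features. The spaces $\mathcal Q_h$ are unknown to the learner.

We use two consequences. First, $Q_h^\pi\in\mathcal Q_h$ for every policy and task. Second, $\mu_h^\pi\in\mathcal D_h$, where
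$$\mathcal D_1=\operatorname{span}\{\mu_1\},\qquad \mathcal D_{h+1}=\operatorname{span}\{p_h(\cdot|s,a):s\in S_h,\ a\in\mathcal A\}.$$
Each $\mathcal D_h$ has dimension at most $d$, because row rank equals column rank.

*Teachers* are arbitrary Markov policies $\pi^1,\dots,\pi^K$, and we write $\mu_h^i=\mu_h^{\pi^i}$. At each step, a *blind learner* receives suggestions
$$y=(y_1,\dots,y_K),\qquad y_i\sim\pi_h^i(\cdot|s_h)\ \text{ independently}.$$
It then chooses an action and observes the reward. It never sees $s_h$, and every episode starts from $\mu_1$. It knows $d$, $A$, $H$ and parameters $\varepsilon,\delta\in(0,1)$.

A rule $f:\mathcal A^K\to\mathcal A$, or a random mixture of rules, induces action probabilities $f(a|s)=\Pr(f(y)=a\mid s)$. A sequence of $H$ mixtures, sampled independently at each step, is therefore a Markov policy that a blind learner can execute.

## 4 The VOTER Algorithm

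VOTER uses the teachers in the same two roles as REPAINT. Their suggestions are the inputs to the student's policy, and their trajectories supply the states at which advantages are measured. Algorithm 1 gives the procedure.

### 4.1 Representation Transfer: Voting Circuits

A *vote* over actions $u_1,\dots,u_j$ with weights $\theta\in\mathbb R^j$ returns the first action $a$ that maximizes $\sum_l\theta_l\mathbf 1\{u_l=a\}$. Weights may be negative, so a teacher that is reliably wrong is also informative.

A *voting circuit* is a sequence of votes, each taken over the suggestions $y$ and the outcomes of earlier votes. The last outcome is its output. Let $\mathcal C$ be the finite set of rules computed by circuits with at most $G$ votes, and let $\Delta(\mathcal C)$ be the set of their mixtures.

### 4.2 Instance Transfer: Signed Advantage Weighting

For a reference policy $\sigma$ and a mixture $f_h$, let
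$$W_{h,i}(f_h,\sigma)=\sum_{s,a}\mu_h^i(s)f_h(a|s)Q_h^\sigma(s,a).$$
Given $f=(f_1,\dots,f_H)$ and signed weights $c=(c_{h,i})$, define
$$L(c,f;\sigma)=J(\sigma)+\sum_{h,i}c_{h,i}\big[W_{h,i}(f_h,\sigma)-W_{h,i}(\sigma_h,\sigma)\big].\tag{1}$$
The bracket is the mean advantage of $f_h$ over $\sigma$ on the states of teacher $i$.

If $\sum_ic_{h,i}\mu_h^i$ is the state distribution of $f$ at every step, then $L(c,f;\sigma)=J(f)$ for every $\sigma$. VOTER therefore chooses the most optimistic pair $(c,f)$ on whose value all previous reference policies agree. It then makes $f$ the next reference policy.

> **Algorithm 1: VOTER**
>
> For $k=1,\dots,T$:
>
> 1. Maximize $v\in[0,1]$ over $(v,c,f)$, subject to $\|c_h\|_1\le B$ and $f_h\in\Delta(\mathcal C)$ for all $h$, and
> $$|\hat L_j(c,f)-v|\le3H\eta\quad\text{for all }j<k.$$
> If this is infeasible, leave the loop. Otherwise call the maximizer $(v_k,c^k,\sigma^k)$.
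> 2. For every $h$ and $i$, collect $n$ episodes as follows. Follow teacher $i$ before step $h$. At step $h$, record $y$ and take a uniformly random action $a$. Then follow $\sigma^k$. Record the total reward $R$ from step $h$ onward.
> 3. For each rule $g\in\mathcal C$, estimate $W_{h,i}(g,\sigma^k)$ by the sample mean of $A\,R\,\mathbf 1\{g(y)=a\}$, and extend linearly to mixtures. Substitute these estimates into $J(\sigma^k)=W_{1,1}(\sigma_1^k,\sigma^k)$ and (1) to obtain $\hat J_k$ and $\hat L_k$.
>
> Return the policy $\sigma^k$ with the largest $\hat J_k$.

**Related work on policy search.** Equation (1) is a signed form of the performance difference identity (Kakade and Langford, 2002). Classical methods that start from an exploratory distribution, such as that of Bagnell et al. (2003), need either the comparator's own state distribution or a policy class closed under improvement. Bounded density ratios alone leave exponential lower bounds (Krishnamurthy et al., 2025; Li, 2026). We use the *linear span* of several state distributions instead. The elimination argument follows Jiang et al. (2017) and Du et al. (2021), with rollouts replacing their hypothesis class.

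### 4.3 Parameters and Discussion

Let $\ell=\log_2(2dH/\varepsilon)$, and set
$$T=\lceil128\,dH\ell\rceil,\qquad \eta=\frac{\varepsilon}{12H\sqrt T},\qquad m=2d\log_2\frac{2d^2}{\eta^2},$$
$$B=\sqrt m,\qquad G=\Big\lceil\frac{4d^3A}{\eta^2}\Big\rceil+1,\qquad N=H(m+G)=O\Big(\frac{d^4AH^4\ell}{\varepsilon^2}\Big).$$
These quantities do not depend on $K$. The batch size $n$ is fixed in Appendix C.

Step 1 is an exhaustive search, so our guarantees concern teachers and episodes. Theorem 8 shows that no learner can also guarantee polynomial time if one-way functions exist.

Our analysis of voting circuits uses the energy increment of weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009). It also uses the principle that a predictor which is unbiased on its own decisions, and on a competitor's, acts as well as that competitor (Zhao et al., 2021; Gopalan et al., 2023; Globus-Harris et al., 2024). We apply this principle to all tasks and state distributions at once, which lets us match a competitor that is never observed.

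## 5 Theoretical Analysis of VOTER

Assumption 1 holds throughout this section. We first state the guarantees and then reduce them to two theorems, proved in Appendices B and C.

### 5.1 Transfer Guarantees

**Theorem 1.** For every finite or infinite sequence of policies $\pi^1,\pi^2,\dots$, there is a set $E$ of at most $N$ indices with the following property. Let $t\notin E$. Run VOTER on any task, with any $K$ teachers that include $\{\pi^i:i\in E,\ i<t\}$. Then it uses $\operatorname{poly}(K,d,A,H,1/\varepsilon,\log(1/\delta))$ episodes, and with probability at least $1-\delta$ its output $\hat\pi$ satisfies
$$J(\hat\pi)\ge J(\pi^t)-\varepsilon .$$

The learner has no access to $\pi^t$. It need not know $E$ either, since it may use all earlier teachers.

**Corollary 2.**

(a) Let $(r^1,\pi^1),\dots,(r^{K+1},\pi^{K+1})$ be independent draws from any distribution over task–policy pairs. Run VOTER on $r^{K+1}$ with teachers $\pi^1,\dots,\pi^K$. Then $J(\hat\pi)\ge J(\pi^{K+1})-\varepsilon$ with probability at least $1-\delta-N/(K+1)$.

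(b) Assign any policy $\pi^r$ to each task $r$. There is a set of at most $N$ source tasks such that, on every task $r$, VOTER with their teachers achieves $J(\hat\pi)\ge J(\pi^r)-\varepsilon$ with probability at least $1-\delta$.

Thus the student matches what the teachers' training procedure would have achieved on the target, however expensive that procedure is. If the procedure returns $\varepsilon_0$-optimal policies, the student is $(\varepsilon_0+\varepsilon)$-optimal. The teachers may behave arbitrarily at states they do not visit themselves.

### 5.2 Relatedness *vs.* Similarity

**Definition 3.** A policy $\pi$ is *related* to $\pi^1,\dots,\pi^K$ if both of the following hold for every $h$.

- **(Ins)** Some $c_h\in\mathbb R^K$ with $\|c_h\|_1\le B$ satisfies $\big\|\mu_h^\pi-\sum_ic_{h,i}\mu_h^i\big\|_1\le\eta$.
- **(Rep)** Some $f_h\in\Delta(\mathcal C)$ satisfies, for all $q\in\mathcal Q_h$ with $\|q\|_\infty\le1$,
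$$\Big|\sum_{s,a}\mu_h^\pi(s)\big(f_h(a|s)-\pi_h(a|s)\big)q(s,a)\Big|\le\eta .$$

Condition (Rep) asks the circuits to reproduce the average effect of $\pi$ on rewards and transitions. They need not predict its actions. Neither condition compares source and target rewards. Adding or reordering teachers preserves both, and no policy is related to the empty list.

**Theorem 4.** In any sequence of policies, at most $N$ are unrelated to their predecessors.

**Theorem 5.** On any task, VOTER uses $\operatorname{poly}(K,d,A,H,1/\varepsilon,\log(1/\delta))$ episodes. With probability at least $1-\delta$, it achieves $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every $\pi$ related to its teachers.

*Proof of Theorem 1 and Corollary 2.* Scan the sequence, adding $t$ to $E$ whenever $\pi^t$ is unrelated to the earlier members of $E$. Theorem 4, applied to this subsequence, gives $|E|\le N$. Theorem 5 then gives Theorem 1.

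For (b), keep adding any $\pi^r$ that is unrelated to the current list. By Theorem 4 this stops within $N$ additions, and Theorem 5 applies.

For (a), let $u_t$ be the probability that $\pi^t$ is unrelated to its predecessors. If $\pi^{t+1}$ is unrelated to $\pi^1,\dots,\pi^t$, it is also unrelated to $\pi^2,\dots,\pi^t$, so $u_{t+1}\le u_t$. Theorem 4 gives $\sum_{t\le K+1}u_t\le N$. Hence $u_{K+1}\le N/(K+1)$, and Theorem 5 applies outside that event. ∎

**Example.** Let $H=1$, let $k$ be odd, and draw $s$ uniformly from $\{\pm1\}^k$. For $w\in\{\pm1\}^k$ and $a=\pm1$, set
$$r_w(s,a)=\tfrac12+\frac{a\langle w,s\rangle}{2k}.$$
The optimal policy plays $\operatorname{sign}\langle w,s\rangle$ and gains $g^*=\mathbb E|\sum_js_j|/(2k)=\Theta(k^{-1/2})$ over $\frac12$. By symmetry, the optimal teacher for $w'$ gains exactly $g^*\langle w,w'\rangle/k$ on task $w$. This is $g^*$ times the cosine similarity.

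Now draw the tasks uniformly. By Hoeffding's inequality, selecting the best teacher requires $e^{\Omega(k)}$ teachers to recover half of $g^*$ with constant probability. With polynomially many teachers, all similarities are $O(\sqrt{\log k/k})$ with high probability. Yet Corollary 2(a), with $d=k+1$ and $\varepsilon=g^*/100$, recovers 99% of the gain from polynomially many teachers.

## 6 Lower Bounds

We address three questions about blind learners. (1) Can far fewer teachers suffice? (2) Can a weaker condition on exploration replace low rank? (3) Can the learner run in polynomial time? All teachers in this section are optimal for their tasks, with return $1$. Blind policies may use the whole history of the episode. The proofs are in Appendix D.

**Theorem 6.** Let $k$ be a power of two and $H>\log_2k$. There is an MDP with $A=2$ and $k^2(H-\log_2k)$ task–teacher pairs, satisfying Assumption 1 with $d=2k$, such that on each task every blind policy using all the other teachers has return at most $3/4$.

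For $\varepsilon<1/4$ and $H\ge2\log_2d$, the exceptional set in Theorem 1 must therefore have size $\Omega(d^2H)$, however many episodes are allowed.

The *coverability* of an MDP (Xie et al., 2023), in its state form, is $\max_h\sum_s\max_\pi\mu_h^\pi(s)$. It is at most $d$ in rank $d$.

**Theorem 7.** For every $k\ge1$ there is an MDP with $H=k+2$, $A\le64k^2$ and coverability at most $8k$, together with $2^k$ task–teacher pairs whose rewards span at most two dimensions at each step, with the following property. On each task, every blind policy using all the other teachers has return at most $1-\frac1{2k+2}$.

**Theorem 8.** Suppose one-way functions exist. Then no blind learner achieves the return in Corollary 2(a) with probability at least $1/2$ on all instances using $\operatorname{poly}(d,A,H,1/\varepsilon)$ teachers and time. The time includes that needed to execute the output policy.

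## 7 Summary and Future Work

When tasks share low-rank dynamics and linear reward features, transfer needs no assumption of task similarity. With polynomially many exceptions, earlier teachers supply both a sufficient representation and sufficient training states for the next task. This gives a precise form to the distinction drawn by Tao et al. (2021). The guarantee is for VOTER with a library of teachers, and we make no claim about REPAINT's gradient updates.

Three questions remain open. The optimal power of $d$ lies between $2$ and $4$. We do not know whether bounded transition densities can replace low rank. Finally, the teachers in Theorem 8 ignore the state, so it would be useful to know whether a natural training condition, such as entropy regularization, permits polynomial running time.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
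- Agarwal, A., Kakade, S., Krishnamurthy, A., Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- Agarwal, A., Song, Y., Sun, W., Wang, K., Wang, M., Zhang, X. Provable benefits of representational transfer in reinforcement learning. COLT, 2023.
- Awerbuch, B., Kleinberg, R. Online linear optimization and adaptive routing. JCSS, 2008.
- Bagnell, J. A., Kakade, S., Ng, A., Schneider, J. Policy search by dynamic programming. NeurIPS, 2003.
- Balcan, M.-F., Blum, A., Vempala, S. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- Barreto, A., et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
- Cheng, C.-A., Kolobov, A., Agarwal, A. Policy improvement via imitation of multiple oracles. NeurIPS, 2020.
- Cheng, Y., Feng, S., Yang, J., Zhang, H., Liang, Y. Provable benefit of multitask representation learning in reinforcement learning. NeurIPS, 2022.
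- Dann, C., Mansour, Y., Mohri, M., Sekhari, A., Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.
- Du, S., et al. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
- Frieze, A., Kannan, R. Quick approximation to matrices and applications. Combinatorica, 1999.
- Globus-Harris, I., Gupta, V., Kearns, M., Roth, A. Model ensembling for constrained optimization. Preprint, 2024.
- Gopalan, P., Hu, L., Kim, M., Reingold, O., Wieder, U. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
- Hamidieh, K., Daras, G., Torralba, A. PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226, 2026.
- Hussing, M., Kearns, M., Roth, A., Sengupta, S., Sorrell, J. Oracle-efficient reinforcement learning for max value ensembles. NeurIPS, 2024.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
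- Kakade, S., Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Krishnamurthy, A., Li, G., Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Li, G. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- Lund, C., Fortnow, L., Karloff, H., Nisan, N. Algebraic methods for interactive proof systems. JACM, 1992.
- Mohri, M., Rostamizadeh, A., Talwalkar, A. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- Papadimitriou, C., Tsitsiklis, J. The complexity of Markov decision processes. Mathematics of Operations Research, 1987.
- Pentina, A., Urner, R. Lifelong learning with weighted majority votes. NeurIPS, 2016.
- Tao, Y., Genc, S., Chung, J., Sun, T., Mallya, S. REPAINT: Knowledge transfer in deep reinforcement learning. ICML, 2021. arXiv:2011.11827.
- Trevisan, L., Tulsiani, M., Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
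- Xie, T., Foster, D., Bai, Y., Jiang, N., Kakade, S. The role of coverage in online reinforcement learning. ICLR, 2023.
- Xu, Z., Xu, Z., Jiang, R., Stone, P., Tewari, A. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. ICLR, 2024.
- Zhao, S., Kim, M., Sahoo, R., Ma, T., Ermon, S. Calibrating predictions to decisions: A novel approach to multi-class calibration. NeurIPS, 2021.

## Appendix A. Standard Tools

**Lemma A.1 (barycentric spanner; Awerbuch and Kleinberg, 2008).** Every finite set of vectors contains a basis of its span in which every member of the set has coefficients in $[-1,1]$.

*Proof.* Choose a basis from the set with the largest absolute determinant, and apply Cramer's rule. ∎

**Lemma A.2 (elliptical potential; cf. Abbasi-Yadkori et al., 2011).** Let $x_1,\dots,x_M\in[-1,1]^D$ and $0<\lambda\le1$. Put $\Lambda_k=\lambda I+\sum_{j<k}x_jx_j^\top$. If $x_k^\top\Lambda_k^{-1}x_k\ge1$ for all $k$, then $M\le2D\log_2(2D/\lambda)$.

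*Proof.* The determinant at least doubles at each step. Bounding the final determinant by means of the trace gives $2^M\le(1+M/\lambda)^D$. With $z=M/D$, this yields
$$z\le\log_2(1+z)+\log_2(D/\lambda)\le z/2+1+\log_2(D/\lambda).\qquad∎$$

**Lemma A.3 (uniform convergence).** Suppose a finite class of functions into $[0,A]$ has at most $\Gamma$ distinct restrictions to any $n$ points. With probability at least $1-\delta'$ over $n$ i.i.d. samples, every function in the class has sample mean within
$$2A\sqrt{2\ln(2\Gamma)/n}+A\sqrt{\ln(1/\delta')/(2n)}$$
of its expectation.

This is the standard consequence of symmetrization, Massart's lemma and McDiarmid's inequality (Mohri et al., 2018, Chapter 3).

## Appendix B. Few Teachers Are Unrelated

Whether a policy is related to its predecessors does not depend on later policies, so we may assume the sequence is finite. Fix a step $h$.

By Lemma A.1, there are probability vectors $b_1,\dots,b_{d'}$, with $d'\le d$, such that
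$$\mu_h^t=\sum_jx_{t,j}b_j,\qquad |x_{t,j}|\le1\quad\text{for all }t,j.$$
Pad each $x_t$ with zeros to length $d$. Let $\bar\mu$ be the average of the $b_j$. Then $\mu_h^t\le d\bar\mu$ pointwise.

**Lemma B.1.** Condition (Ins) at step $h$ fails for at most $m$ indices.

*Proof.* Put $\lambda=\eta^2/d$ and scan the sequence. At index $t$, let $\Lambda=\lambda I+\sum_ix_ix_i^\top$, where the sum runs over earlier marked indices. Mark $t$ if $x_t^\top\Lambda^{-1}x_t\ge1$. By Lemma A.2, at most $m$ indices are marked.

Suppose $t$ is unmarked. Set $c_i=x_i^\top\Lambda^{-1}x_t$ for earlier marked $i$, and $c_i=0$ otherwise. Then
$$e:=x_t-\sum_ic_ix_i=\lambda\Lambda^{-1}x_t,\qquad \|c\|_2^2+\|e\|_2^2/\lambda=x_t^\top\Lambda^{-1}x_t<1 .$$
Since $c$ has at most $m$ nonzero entries, $\|c\|_1\le\sqrt m=B$. Since each $b_j$ is a probability vector,
$$\Big\|\mu_h^t-\sum_ic_i\mu_h^i\Big\|_1\le\|e\|_1\le\sqrt{d\lambda}=\eta.\qquad∎$$

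**Lemma B.2.** Condition (Rep) at step $h$ fails for at most $G$ indices.

*Proof.* Draw $s\sim\bar\mu$. Given $s$, draw $y_t\sim\pi_h^t(\cdot|s)$ independently for all $t$. We work in the space of $\mathbb R^{\mathcal A}$-valued random variables, with inner product $\langle u,u'\rangle=\mathbb E\sum_au_au'_a$. We identify a random action with its indicator vector, which has norm $1$.

Let $P$ be the orthogonal projection onto
$$\mathcal Z=\operatorname{span}\Big\{\frac{\mu(s)}{\bar\mu(s)}\,q(s,\cdot):\ \mu\in\mathcal D_h,\ q\in\mathcal Q_h\Big\}.$$
The generators are bilinear in $(\mu,q)$, so $\dim\mathcal Z\le d^2$.

*Step 1: a list of random actions.* We maintain a list, initially empty. Let $\Pi$ be the orthogonal projection onto its current span. Call a random action $u$ *novel* if
$$\|P(I-\Pi)u\|>\gamma,\qquad\text{where }\gamma=\frac{\eta}{2\sqrt{dA}}.$$
For $t=1,2,\dots$, do the following.

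1. While some vote over the members of the list is novel, append that vote.
2. If $y_t$ is now novel, append it and mark $t$.

*Step 2: the list is short.* Appending a novel $u$ extends the span by the direction of $u^\perp=(I-\Pi)u$. Since $\|u^\perp\|\le1$, this increases $\operatorname{tr}(P\Pi)$ by
$$\|Pu^\perp\|^2/\|u^\perp\|^2>\gamma^2.$$
We always have $0\le\operatorname{tr}(P\Pi)\le d^2$. The list therefore never has more than $d^2/\gamma^2=4d^3A/\eta^2\le G-1$ members. In particular, every loop terminates and fewer than $G$ indices are marked.

*Step 3: an unmarked teacher can be matched on each $q$.* Let $t$ be unmarked, and consider the list when $y_t$ is examined. Neither $y_t$ nor any vote over the list is novel. Moreover, every vote over the list is a circuit in $y_1,\dots,y_{t-1}$ with at most $G$ votes.

For $q\in\mathcal Q_h$ with $\|q\|_\infty\le1$, put
$$z_q=\frac{\mu_h^t(s)}{\bar\mu(s)}\,q(s,\cdot)\in\mathcal Z .$$
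Then $\|z_q\|^2\le A\sum_s\mu_h^t(s)^2/\bar\mu(s)\le dA$. Every $u$ that is not novel thus satisfies
$$|\langle z_q-\Pi z_q,u\rangle|=|\langle z_q,P(I-\Pi)u\rangle|\le\gamma\sqrt{dA}=\eta/2.\tag{2}$$

Write $\Pi z_q=\sum_j\theta_ju_j$ in terms of the list members $u_j$. Its $a$-th coordinate is $\sum_j\theta_j\mathbf 1\{u_j=a\}$. The vote $f_q$ with weights $\theta$ therefore selects a largest coordinate of $\Pi z_q$ at every sample point. Hence $\langle\Pi z_q,f_q\rangle\ge\langle\Pi z_q,y_t\rangle$. Applying (2) to both $f_q$ and $y_t$ gives
$$\langle z_q,f_q-y_t\rangle\ge-\eta .$$

*Step 4: one mixture works for all $q$.* For $f\in\Delta(\mathcal C)$, with circuits in $y_1,\dots,y_{t-1}$,
$$\langle z_q,f-y_t\rangle=\sum_{s,a}\mu_h^t(s)\big(f(a|s)-\pi_h^t(a|s)\big)q(s,a).$$
This is affine in $f$ and linear in $q$, and both range over compact convex sets. By Step 3 and the minimax theorem, a single $f$ makes it at least $-\eta$ for every admissible $q$. Replacing $q$ by $-q$ gives the upper bound $\eta$. So (Rep) holds for every unmarked $t$. ∎

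*Proof of Theorem 4.* Sum Lemmas B.1 and B.2 over the $H$ steps. ∎

## Appendix C. Sample Complexity of VOTER

Put $\xi=\eta/(3B)$.

**Lemma C.1.** There is a batch size
$$n=\tilde O\big(A^2\xi^{-2}\,(G(K+G)+\log(1/\delta))\big)$$
such that, with probability at least $1-\delta$, every estimate of $W_{h,i}(f_h,\sigma^k)$ has error at most $\xi$, simultaneously for all $k,h,i$ and all $f_h\in\Delta(\mathcal C)$.

*Proof.* Given the earlier rounds, the episodes in each batch are i.i.d. The variable $AR\mathbf 1\{g(y)=a\}$ lies in $[0,A]$. Its mean is $W_{h,i}(g,\sigma^k)$, because $a$ is uniform and $\mathbb E[R\mid s_h,y,a]=Q_h^{\sigma^k}(s_h,a)$.

We count the restrictions of $\mathcal C$ to $n$ points. Pad each circuit to exactly $G$ votes by copying its output. Once the outcomes of the earlier votes are fixed, those of the next vote are determined by the signs of at most $nA^2$ linear forms in at most $K+G$ weights.

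Any $M$ linear forms on $\mathbb R^p$ have at most $(2M+1)^p$ sign patterns in $\{-,0,+\}$. This follows by induction from the usual recursion $s(M,p)\le s(M-1,p)+2s(M-1,p-1)$ for the maximum number of patterns. Hence
$$\Gamma\le(2nA^2+1)^{G(K+G)}.$$
Apply Lemma A.3 with $\delta'=\delta/(THK)$ and take a union bound. The estimates extend to mixtures by linearity. ∎

*Proof of Theorem 5.* VOTER uses at most $THKn$ episodes, which is polynomial. Work on the event of Lemma C.1. Since $B\ge1$, every admissible $(c,f)$ satisfies
$$|\hat L_j(c,f)-L(c,f;\sigma^j)|\le(1+2HB)\xi\le H\eta.\tag{3}$$
Let $\pi$ be related to the teachers, with witnesses $(c^*,f^*)$.

*Step 1: optimism.* For every policy $\sigma$, the performance difference identity reads
$$J(\pi)=J(\sigma)+\sum_h\sum_{s,a}\mu_h^\pi(s)\pi_h(a|s)\big(Q_h^\sigma(s,a)-V_h^\sigma(s)\big).$$
Replacing $\pi_h$ by $f_h^*$ changes the $h$-th term by at most $\eta$, by (Rep) with $q=Q_h^\sigma$. Then replacing $\mu_h^\pi$ by $\sum_ic_{h,i}^*\mu_h^i$ changes it by at most $\eta$, by (Ins) and $|Q_h^\sigma-V_h^\sigma|\le1$. Therefore
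$$|L(c^*,f^*;\sigma)-J(\pi)|\le2H\eta.$$
By (3), the triple $(J(\pi),c^*,f^*)$ is feasible in every round. All $T$ rounds are completed, and $v_k\ge J(\pi)$ in each.

*Step 2: a matrix of discrepancies.* Suppose, for a contradiction, that $J(\sigma^k)<J(\pi)-\varepsilon/2$ for all $k$. Define the $T\times T$ matrix
$$M_{kj}=L(c^k,\sigma^k;\sigma^j)-v_k.$$
Its entries satisfy three bounds:

- $|M_{kk}|>\varepsilon/2$, because (1) gives $L(c,\sigma;\sigma)=J(\sigma)$.
- $|M_{kj}|\le4H\eta$ for $j<k$, by feasibility and (3).
- $|M_{kj}|\le1+HB\le2HB$ for all $k,j$.

*Step 3: the matrix has low rank.* Given $(c,f)$, define the signed measures
$$\nu_h=\sum_ic_{h,i}\mu_h^i,\qquad \nu_1'=\mu_1,\qquad \nu_{h+1}'=\sum_{s,a}\nu_h(s)f_h(a|s)\,p_h(\cdot|s,a).$$
Both $\nu_h$ and $\nu_h'$ lie in $\mathcal D_h$, and neither depends on $\sigma$. Substituting the Bellman equation into (1) gives
$$L(c,f;\sigma)=\sum_h\sum_{s,a}\nu_h(s)f_h(a|s)r_h(s,a)+\sum_h\sum_s\big(\nu_h'(s)-\nu_h(s)\big)V_h^\sigma(s).$$
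The first sum does not involve $\sigma$. Expanding $\nu_h'-\nu_h$ in a fixed basis of $\mathcal D_h$ shows that $\operatorname{rank}M\le dH+1\le D$, where $D=2dH$.

*Step 4: counting rounds.* Apply Lemma A.1 to the columns of $M$, padding with zeros if necessary. This gives $M_{kj}=u_k^\top x_j$ with $x_j\in[-1,1]^D$ and $u_k\in[-2HB,2HB]^D$. Set
$$\lambda=\frac{\varepsilon^2}{32DH^2B^2},\qquad \Lambda_k=\lambda I+\sum_{j<k}x_jx_j^\top .$$
Then
$$u_k^\top\Lambda_ku_k=\lambda\|u_k\|_2^2+\sum_{j<k}M_{kj}^2\le\frac{\varepsilon^2}8+16TH^2\eta^2=\frac{\varepsilon^2}8+\frac{\varepsilon^2}9<\frac{\varepsilon^2}4 .$$
Since $|u_k^\top x_k|>\varepsilon/2$, the Cauchy–Schwarz inequality gives $x_k^\top\Lambda_k^{-1}x_k>1$ for every $k$. By Lemma A.2,
$$T\le4dH\log_2\big(256\,d^2H^4m/\varepsilon^2\big).$$

Put $X=2dH/\varepsilon\ge2$. The definitions give $T\le65X^2$ and $m\le4d^3/\eta^2=576\,d^3H^2T/\varepsilon^2$. The argument of the logarithm is thus at most
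$$256\cdot576\cdot(X/2)^6\cdot65X^2<2^{18}X^8\le X^{26}.$$
Hence $T\le104\,dH\ell$, which contradicts the definition of $T$.

It follows that $J(\sigma^k)\ge J(\pi)-\varepsilon/2$ for some $k$. Each $\hat J_k$ has error at most $\xi\le\varepsilon/4$, so the returned policy has value at least $J(\pi)-\varepsilon$. ∎

## Appendix D. Proofs of the Lower Bounds

*Proof of Theorem 6.* The first $\log_2k$ actions select a room $z\in\{1,\dots,k\}$ through a binary tree. At each later step the state is $(z,\psi)$, where $\psi\in\{0,1\}^k$ is drawn afresh and uniformly.

There is one task $(z,j,h)$ for each room $z$, coordinate $j$ and step $h>\log_2k$. It pays
$$\tfrac12\mathbf 1\{\text{the room is }z\}+\tfrac12\mathbf 1\{a=\psi_j\}$$
at step $h$ and nothing elsewhere. Each tree step has at most $k$ state–action pairs. At later steps, the $k$ room indicators and the $k$ functions $\mathbf 1\{a=\psi_j\}$ span all rewards and transitions. So Assumption 1 holds with $d=2k$.

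Teacher $(z,j,h)$ plays the action sequence leading to room $z$. It plays $\psi_j$ at step $h$ in room $z$, and plays $0$ in every other room state. Its return is $1$.

At step $h$ in room $z$, every other teacher suggests either $0$ or $\psi_{j'}$ for some $j'\ne j$. There, $\psi_j$ is independent of everything a blind policy has observed. The policy earns $3/4$ in expectation if it enters room $z$, and at most $1/2$ otherwise. ∎

*Proof of Theorem 7.* We embed a consistency test in the style of Lund et al. (1992). Choose a finite field $\mathbb F$ with $4k\le|\mathbb F|\le8k$. Actions are univariate polynomials of degree at most one over $\mathbb F$. Tasks are indexed by $u\in\{0,1\}^k$. An episode proceeds as follows.

- At step $1$, the state is a uniformly random multilinear polynomial $F$ in $k$ variables. The action $a$ sets the *claim* $v_1=a(0)$ and earns nothing.
- At step $j+1$, for $1\le j\le k$, the state is $(F,\rho_1,\dots,\rho_{j-1},v_j)$. The action $a$ earns $\frac1{k+1}\mathbf 1\{a(u_j)=v_j\}$. Then $\rho_j$ is drawn uniformly from $\mathbb F$, and $v_{j+1}=a(\rho_j)$.
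- At step $k+2$, the state is $(F,\rho_1,\dots,\rho_k,v_{k+1})$, and the reward is $\frac1{k+1}\mathbf 1\{v_{k+1}=F(\rho_1,\dots,\rho_k)\}$.

Each step has at most two possible reward functions. The law of $F$ and the $\rho_j$ does not depend on the policy, so the coverability is at most $|\mathbb F|$.

Teacher $u$ first plays the constant $F(u)$. At step $j+1$ it plays $F(\rho_1,\dots,\rho_{j-1},\cdot,u_{j+1},\dots,u_k)$. Its return is $1$.

Call $v_j$ *true* if it equals $F(\rho_1,\dots,\rho_{j-1},u_j,\dots,u_k)$. The values of $F$ on $\{0,1\}^k$ are independent and uniform. A blind policy without teacher $u$ therefore makes $v_1$ true with probability $1/|\mathbb F|$.

If $v_j$ is false and the next reward is earned, the action differs from teacher $u$'s polynomial at $u_j$. The two polynomials then agree at no more than one point, so $v_{j+1}$ is true with probability at most $1/|\mathbb F|$. The last reward requires $v_{k+1}$ to be true. Hence all $k+1$ rewards are earned with probability at most $(k+1)/|\mathbb F|\le1/2$, and the return is at most $1-\frac1{2k+2}$. ∎

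*Proof of Theorem 8.* We adapt the reduction of Papadimitriou and Tsitsiklis (1987) for unobserved MDPs. Let $F$ be a one-way function, computed at a given input length by a polynomial-size circuit of fan-in two with $H$ wires.

For a target output $u$, form $k$ checks, each involving at most three wires. There is one for each gate, testing that it is evaluated correctly, and one for each output wire, testing that it agrees with $u$.

The binary action at step $h$ assigns a value to wire $h$. The initial state is the index of a uniformly random check. Later states also store the values assigned so far to that check's wires. After the last action, the reward is $1$ if the check passes, and all other rewards are $0$. The dynamics do not depend on $u$. Each step has at most $16k$ state–action pairs, so Assumption 1 holds with $d=16k$.

To draw a task–teacher pair, choose a uniform input $x$. The task is $u=F(x)$. The teacher plays the wire values of the computation on $x$, regardless of the state, and has return $1$.

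Suppose the learner in the theorem exists, and take $\varepsilon=1/(2k)$. Given $F(x)$ for an unknown uniform $x$, sample the source teachers and simulate the learner on task $F(x)$. This takes polynomial time. With probability at least $1/2$, the output policy has return at least $1-1/(2k)$.

Run that policy once. The suggestions do not depend on the state, and no reward arrives before the last action. The resulting assignment is therefore independent of the selected check, so it fails at most $1/2$ of a check in expectation, out of all $k$. With probability at least $1/2$ it passes every check, and its input wires then form a preimage of $F(x)$. This inverts $F$ in polynomial time with probability at least $1/4$, a contradiction. ∎
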